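# THE PRICE OF EMPIRICAL STARTING STATES IN TRANSIENT SIMULATION VIA COUPLING

Claude

*Autonomous unpublished manuscript*

A transient performance measure of a Markov process can be estimated by coupling the process to a stationary copy of itself. When stationary variates are unavailable, Wong, Glynn, and Iglehart start that copy from the empirical distribution of a first-stage run. We ask what this substitution costs, relative to the same two-stage estimator supplied with exact stationary variates. We work in continuous time, with cost functions for which Poisson's equation has a square-integrable solution. The substitution lowers the asymptotic variance for every reversible process, and reversible processes are the only ones for which it never raises it. For irreducible chains on $n$ states, the worst inflation factor is asymptotic to $n/2$. For processes with sector constant at most $\kappa$, the worst factor is exactly $\kappa^2$ for cumulative and discounted costs, and is asymptotic to $(\kappa\log\kappa/2\pi)^2$ for an expectation at a fixed time.

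## 1. INTRODUCTION

Let $X=\{X(t):t\ge0\}$ be a strong Markov process with state space $S$, initial distribution $\mu$, and stationary distribution $\pi$. Suppose that we wish to compute

$$\alpha=E\int_{[0,\infty)}f(X(t))\,G(dt),\tag{1.1}$$

where $G$ is a finite measure. After rescaling $f$, we may take $G$ to be a probability. Three choices of $G$ will recur.

*Example 1:* The unit mass $G=\delta_t$ gives the expected cost rate at time $t$.

*Example 2:* The uniform distribution on $[0,t]$ gives a cumulative cost.

*Example 3:* An exponential distribution gives a discounted cost.

Glynn and Wong [7] estimate $\alpha$ by coupling $X$ to a stationary copy. If the steady-state mean of $f$ is unknown, a first-stage run estimates it, and a second stage averages the differences between coupled pairs. This requires exact variates from $\pi$. Wong, Glynn, and Iglehart [13] remove that requirement by drawing the starting states from the first-stage run itself. They point out that the asymptotic variance changes, because the first stage now enters the estimator twice. They do not compare the two variances.

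This paper makes the comparison. It determines when a simulator who has an exact sampler for $\pi$ should use it, and how much one who has none can lose. Under the assumptions of Section 2, our contributions are:

1. a proof that empirical starting states never increase the variance, for any $f$ and $G$, if and only if $X$ is reversible (Theorem 1);
2. the worst-case inflation $(1+o(1))\,n/2$ for irreducible chains on $n$ states (Theorem 2);
3. the worst-case inflation under a sector condition with constant $\kappa$, which is $\kappa^2$ in Examples 2 and 3, and $(1+o(1))(\kappa\log\kappa/2\pi)^2$ in Example 1 (Theorem 3);
4. a proof that these factors, obtained first for the first-stage variance, remain sharp for the full variance with optimally allocated budgets (Proposition 1).

The closest earlier results concern related quantities. Replacing $f$ by a conditional expectation is known to reduce the time-average variance of a reversible chain [1,11]. The easy half of Theorem 1 is a spectral calculation of the same kind. Gaudillière and Landim [6] show that the capacities of a nonreversible chain are at most $\kappa^2$ times those of its symmetrization. Since an $n$-state chain can have $\kappa$ of order $n$, bounds of this type give only order $n^2$. Our proof of Theorem 2 includes a capacity comparison with the sharp factor $n/2$. That a directed cycle loses a factor of order $n$ when states are eliminated is familiar from work on directed Laplacians [4], and our lower bound in Theorem 2 adapts that example. The logarithm in Theorem 3 has the same source as Landau's bound [10] on partial sums of bounded power series, and our extremal process is built from a polynomial of Fejér's type.

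Section 2 defines the two variances and states the results. Section 3 gives three exact calculations, and Section 4 contains the proofs.

## 2. DESCRIPTION OF THE ESTIMATORS AND MAIN RESULTS

A proportion $r\in(0,1)$ of the computer budget is spent on one long run of $X$, whose normalized occupation measure is $\pi_c$. The remainder is spent on independent replications of

$$R=\int_{[0,T)}[f(X_1(t))-f(X_2(t))]\,G(dt).$$

Here $X_1$ and $X_2$ are copies of $X$ that first meet at an a.s. finite time $T$ and agree thereafter, and $X_1$ has initial distribution $\mu$. The estimator is $\int f\,d\pi_c$ plus the average of the replicates. We call it *exact* if $X_2(0)$ is drawn from $\pi$, and *empirical* if $X_2(0)$ is drawn from $\pi_c$.

Let $(P_t)$ be the transition semigroup of $X$, and put

$$K=\int P_t\,G(dt).$$

Then $E[R\mid X_2(0)=x]=\alpha-Kf(x)$. Thus, the function $k$ of [13] is $k=\alpha+(I-K)f$. Write $v(h)$ for the time-average variance constant of $h(X(\cdot))$. According to Theorem 1 of [13] and the discussion following it, the asymptotic variances per unit of budget are

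$$\sigma^2_{\rm ex}(r)=\frac{v(f)}{r}+\frac{\tau\sigma_2^2}{1-r},\qquad 
\sigma^2_{\rm em}(r)=\frac{v(k)}{r}+\frac{\tau\sigma_2^2}{1-r}.\tag{2.1}$$

The quantities $\tau$ and $\sigma_2^2$, assumed finite, are the mean cost and the variance of one replicate when $X_2(0)$ has distribution $\pi$. The cost is $2(T\wedge s_G)$, where $s_G$ is the right endpoint of the support of $G$. The hypotheses of [13] hold, for example, for a finite irreducible chain with the independent coupling. On a general state space, we compare the constants defined by Eq. (2.1).

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$, and let $\|\cdot\|_p$ be the norm of $L^p(\pi)$. We assume the following throughout.

**A1.** $(P_t)$ is strongly continuous on $L^2(\pi)$, and $P_tw\to\int w\,d\pi$ in $L^2(\pi)$ as $t\to\infty$, for each $w$. We denote the generator by $-A$ and its domain by $\mathcal D$.

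**A2.** $f-\int f\,d\pi=Au$ for some $u\in\mathcal D$ with $\langle Au,u\rangle>0$.

For a finite irreducible chain, these hold for every nonconstant $f$. Define the Dirichlet form and the energy seminorm by

$$\mathcal E(u,w)=\tfrac12(\langle Au,w\rangle+\langle u,Aw\rangle),\qquad \|u\|=\mathcal E(u,u)^{1/2}.$$

The time-average variance constant of $Au$ is $2\|u\|^2$ [2]. Since $k-\alpha=A(I-K)u$, the *price* of the empirical starting states is

$$\rho\stackrel{\rm def}{=}\frac{v(k)}{v(f)}=\frac{\|u-Ku\|^2}{\|u\|^2}.\tag{2.2}$$

It depends on neither $\mu$ nor the coupling. The infimum over $r$ of $v/r+\tau\sigma_2^2/(1-r)$ is $(\sqrt v+\sigma_2\sqrt\tau)^2$. Hence $\sigma^2_{\rm em}/\sigma^2_{\rm ex}$ lies between $1$ and $\rho$, whether $r$ is fixed or is optimized separately for each estimator.

THEOREM 1: *If $X$ is reversible, then $\rho<1$ for every $G$ and every $f$ satisfying* A2. *Conversely, if $\rho\le1$ for every such $f$ and every $G=\delta_t$, $t>0$, then $X$ is reversible.*

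So, for a reversible process, the two-stage estimator does better by ignoring an exact sampler, even one that is free. Without reversibility, the loss can be large. Below, $C$ denotes an absolute constant that may change from line to line.

THEOREM 2: *Let $X$ be an irreducible continuous-time Markov chain on $n\ge2$ states. For every nonconstant $f$ and every $G$,*

$$\rho\le\min\Big\{\big(1+\sqrt{n-1}\,\big)^2,\ \frac n2+Cn^{3/4}\sqrt{\log n}\Big\}.$$

*For each $G$ with $G(\{0\})=0$, the supremum of $\rho$ over such chains and functions is at least $2\lfloor n^2/4\rfloor/n-1$.*

The supremum is therefore asymptotic to $n/2$. We do not determine it exactly for fixed $n$.

For large or infinite state spaces, one wants a bound that does not involve $n$. We use the standard measure of nonreversibility; see [9].

DEFINITION 1: *The sector constant of $X$ is the least $\kappa\ge1$ such that $|\langle Au,w\rangle|\le\kappa\|u\|\,\|w\|$ for all $u,w\in\mathcal D$.*

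Let $\rho^*(\kappa,G)$ be the supremum of $\rho$ over all pairs $(X,f)$ that satisfy A1 and A2 and have sector constant at most $\kappa$. When $\pi$ appears as a number, it has its usual meaning.

THEOREM 3: (i) *If $G$ has a nonincreasing density on $[0,\infty)$, as in Examples 2 and 3, then $\rho^*(\kappa,G)=\kappa^2$ for every $\kappa\ge1$.*

(ii) *For all sufficiently large $\kappa$, every $G$, and every $t>0$,*

$$\sqrt{\rho^*(\kappa,G)}\le\frac{\kappa}{2\pi}(\log\kappa+C\log\log\kappa),\qquad
\sqrt{\rho^*(\kappa,\delta_t)}\ge\frac{\kappa}{2\pi}(\log\kappa-C\log\log\kappa).$$

*The lower bounds are furnished by Ornstein–Uhlenbeck processes with linear $f$.*

For example, suppose that the stationary transition flow of a chain is a sum of directed cycles of length at most $\ell$. A cycle of length $j$ contributes a circulant form with sector constant $1/\sin(\pi/j)$. The Cauchy–Schwarz inequality then gives $\kappa\le1/\sin(\pi/\ell)$, however many states there are.

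One might hope that the second-stage term in Eq. (2.1) hides a large value of $\rho$. Our last result shows that it need not.

PROPOSITION 1: *Let $(X,f,G)$ have price $\rho$. By adding one state to $X$, and choosing a cost function, an initial state, and a coupling, one can make $\sigma^2_{\rm em}/\sigma^2_{\rm ex}$ arbitrarily close to $\rho$. This holds both for any fixed $r$ and with $r$ optimized for each estimator. The sector constant does not increase.*

Consequently, the worst-case factors $(1+o(1))n/2$, $\kappa^2$, and $(1+o(1))(\kappa\log\kappa/2\pi)^2$ are also those of the full variances.

## 3. NUMERICAL EXAMPLES

The values in this section are calculated exactly, so no simulation is involved.

Our first model is the $M/M/\infty$ queue studied in [13], with unit service rate, $f(x)=x$, and $G=\delta_t$. The centered queue length is an eigenfunction of $A$ with eigenvalue $1$. Hence $\rho=(1-e^{-t})^2$ for every arrival rate. Table 1 evaluates this at the horizons used in [13].

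**TABLE 1.** Price for the $M/M/\infty$ Queue

| $t$ | 0.5 | 1.0 | 2.0 | 5.0 | 7.0 |
|---|---|---|---|---|---|
| $\rho$ | 0.155 | 0.400 | 0.748 | 0.987 | 0.998 |

Our second model moves from $x$ to $x+1$ on the integers modulo $n$. Put $\ell=\lfloor n/2\rfloor$. States $0$ and $\ell$ are left at rate $\epsilon$, and all others at rate $1/\epsilon$. Let $u$ rise linearly from $0$ at state $0$ to $1$ at state $\ell$, and fall linearly back to $0$ at state $n$. Take $f=Au$. The stationary flow is the same on all edges, so $\|w\|^2$ is a fixed multiple of $\sum_x(w(x+1)-w(x))^2$. For $w=u$, this sum is $1/\ell+1/(n-\ell)$.

Suppose that $G(\{0\})=0$, and let $\epsilon\to0$. At each fixed positive time, the chain is with probability tending to one at the first slow state that it reaches. Thus $Ku$ converges to the indicator of $\{1,\dots,\ell\}$, and the sum for $w=u-Ku$ converges to $2-1/\ell-1/(n-\ell)$. Therefore,

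$$\rho\to\frac{2\ell(n-\ell)}{n}-1=\frac{2\lfloor n^2/4\rfloor}{n}-1.\tag{3.1}$$

Our third model is the Ornstein–Uhlenbeck process

$$dY=-M^{\mathsf T}Y\,dt+(M+M^{\mathsf T})^{1/2}dW,\tag{3.2}$$

where $W$ is a standard Brownian motion and $M$ is a real square matrix with positive definite symmetric part. The stationary distribution is $N(0,I)$, and A1 holds. On the linear function $y\mapsto a\cdot y$, the operators $A$ and $P_t$ act by $a\mapsto Ma$ and $a\mapsto e^{-tM}a$. The energy seminorm of this function is $\|a\|=(a\cdot Ma)^{1/2}$.

Gaussian integration by parts gives $\langle Au,w\rangle=\int\nabla w\cdot M\nabla u\,d\pi$ for polynomials, which form a core for $A$. It follows (compare [3]) that the sector constant is $\sqrt{1+\beta(M)^2}$, where

$$\beta(M)=\sup_{x,y\ne0}\frac{|x\cdot(M-M^{\mathsf T})y|}{2\|x\|\,\|y\|}.$$

Now take $\beta=\sqrt{\kappa^2-1}$ and

$$M=\begin{pmatrix}\eta^2&-\beta\\ \beta&\eta^{-2}\end{pmatrix},$$

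so that the sector constant is $\kappa$. In the coordinates $(\eta a_1,a_2/\eta)$, the energy norm is Euclidean, and $M$ becomes

$$\begin{pmatrix}\eta^2&-\beta\eta^2\\ \beta\eta^{-2}&\eta^{-2}\end{pmatrix}.$$

This matrix has trace $\eta^2+\eta^{-2}$ and determinant $\kappa^2$. As $\eta\to0$, one eigenvalue tends to $0$ and the other to $\infty$. If $G(\{0\})=0$, then $I-K$ has the same limit as the spectral projection for the larger eigenvalue, namely $\left(\begin{smallmatrix}0&0\\ \beta&1\end{smallmatrix}\right)$. This limit has norm $\kappa$. Hence

$$\rho^*(\kappa,G)\ge\kappa^2\qquad\text{whenever }G(\{0\})=0.\tag{3.3}$$

## 4. PROOFS

Let $\mathcal H$ be the complexification of the Hilbert space obtained by completing $\mathcal D$ in $\|\cdot\|$, after identifying null vectors with zero. Note that $\|w\|^2\le\|Aw\|_2\|w\|_2$. So, integrals that converge in the graph norm of $A$ also converge in $\mathcal H$.

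PROOF OF THEOREM 1: Suppose that $X$ is reversible, and let $\nu$ be the spectral measure of $u$ for the self-adjoint operator $A$. With $\hat G(\theta)=\int e^{-\theta t}G(dt)\in(0,1]$,

$$\|u-Ku\|^2=\int\theta(1-\hat G(\theta))^2\nu(d\theta)<\int\theta\,\nu(d\theta)=\|u\|^2.$$

For the converse, the hypothesis says that $\|u-P_tu\|\le\|u\|$ when $\|u\|>0$. By continuity, this holds for all $u\in\mathcal D$. Hence $P_t$ extends to a bounded operator on $\mathcal H$, and

$$2\mathcal E(P_tu,u)\ge\|P_tu\|^2\ge0.$$

Thus, every power $P_t^j=P_{jt}$ has nonnegative real part on $\mathcal H$. A theorem of DePrima and Richard [5] states that a bounded operator on a complex Hilbert space, all of whose powers have nonnegative real part, is self-adjoint and nonnegative. So $\mathcal E(P_tu,w)=\mathcal E(u,P_tw)$ for $u,w\in\mathcal D$.

Put $\Delta=P_t-P_t^*$, with the adjoint taken in $L^2(\pi)$. The last identity reads

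$$\langle\Delta Au,w\rangle+\langle\Delta u,Aw\rangle=0.$$

Applied to $P_su$ and $P_sw$, it shows that $\langle\Delta P_su,P_sw\rangle$ is constant in $s$. By A1 and $\Delta1=0$, this quantity tends to $0$ as $s\to\infty$. Taking $s=0$ gives $\Delta=0$, so $X$ is reversible. ■

Theorem 2 requires three lemmas, in which $X$ is an irreducible chain on $n$ states. For $x\ne y$, let $q(x,y)$ be $\pi(x)$ times the transition rate from $x$ to $y$, and put $q(x,x)=0$. Stationarity gives $\sum_yq(x,y)=\sum_yq(y,x)$, and

$$\langle Au,w\rangle=\sum_{x,y}q(x,y)(u(x)-u(y))w(x),\qquad 
\|u\|^2=\frac12\sum_{x,y}q(x,y)(u(x)-u(y))^2.$$

In particular, if $w_1,w_2,\dots$ are nondecreasing along one common ordering of the states, then

$$\sum_i\|w_i\|^2\le\Big\|\sum_iw_i\Big\|^2.\tag{4.1}$$

Put $Q(B)=\|1_B\|^2=\sum_{x\in B,\,y\notin B}q(x,y)$, which is subadditive in $B$. The *equilibrium potential* of disjoint nonempty sets $B_0,B_1$ is the function $h$ with $h=0$ on $B_0$, $h=1$ on $B_1$, and $Ah=0$ elsewhere. It takes values in $[0,1]$. The indicator of a nonempty proper subset is a special case.

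LEMMA 1: *An equilibrium potential $h$ satisfies $\|Ah\|_1=2\|h\|^2$ and $\|Kh\|\le\|h\|$.*

PROOF: The function $Ah$ has mean zero, is nonnegative on $B_1$, and is nonpositive on $B_0$. Hence $\|h\|^2=\sum_{x\in B_1}\pi(x)Ah(x)=\|Ah\|_1/2$. The stochastic matrix $K$ preserves $\pi$ and commutes with $A$. Therefore,

$$\|Kh\|^2=\langle KAh,Kh-\tfrac12\rangle\le\tfrac12\|KAh\|_1\le\tfrac12\|Ah\|_1=\|h\|^2.\qquad■$$

LEMMA 2: *Let $h$ be the equilibrium potential of $B_0,B_1$, and suppose that $j$ states lie outside $B_0\cup B_1$. If $w=0$ on $B_0$ and $w=1$ on $B_1$, then $\|h\|^2\le\frac12(j+2)\|w\|^2$.*

PROOF: Let $J=S\setminus(B_0\cup B_1)$, and let $h^*$ be the equilibrium potential for the time-reversed chain, whose generator is $-A^*$. Then

$$\Lambda\stackrel{\rm def}{=}\|h\|^2=\langle Ah,h^*\rangle=\langle h,A^*h^*\rangle=\sum_{x\in B_1}\pi(x)A^*h^*(x).$$

The nonnegative flow $q(x,y)h^*(x)$ has net outflow $\pi(x)A^*h^*(x)$ at $x$. It is therefore a flow of value $\Lambda$ from $B_1$ to $B_0$. Decompose it into paths and cycles, discard the cycles, and trim the paths. This leaves a flow $\psi(x,y)\le q(x,y)h^*(x)$ that is a sum of simple paths of total weight $\Lambda$, each running from $B_1$ through $J$ to $B_0$.

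The flow $\psi$ leaves $B_1$ with total weight $\Lambda$, and leaves each state of $J$ with weight at most $\Lambda$. Summing over pairs with $q(x,y)>0$, we find that

$$\sum\frac{\psi(x,y)^2}{q(x,y)}\le\sum\psi(x,y)h^*(x)\le\Lambda H_1,\qquad H_1=1+\sum_{x\in J}h^*(x).$$

Also, $\Lambda=\sum\psi(x,y)(w(x)-w(y))$. The Cauchy–Schwarz inequality now gives

$$\sum q(x,y)\big((w(x)-w(y))^+\big)^2\ge\Lambda/H_1.$$

Since $q$ is a circulation, $q(x,y)(1-h^*(x))$ is a flow of value $\Lambda$ from $B_0$ to $B_1$. The same argument yields

$$\sum q(x,y)\big((w(y)-w(x))^+\big)^2\ge\Lambda/H_0,\qquad H_0=1+\sum_{x\in J}(1-h^*(x)).$$

Adding, and using $H_0+H_1=j+2$, we obtain $2\|w\|^2\ge4\Lambda/(j+2)$. ■

LEMMA 3: *For pairwise disjoint sets $B_i$ and real numbers $a_i$,*

$$\Big\|K\sum_ia_i1_{B_i}\Big\|\le C\log n\,\Big(\sum_ia_i^2Q(B_i)\Big)^{1/2}.$$

PROOF: We may discard sets with $Q(B_i)=0$, so that at most $n$ sets remain. Put $Q_i=Q(B_i)$, $\phi_i=K1_{B_i}$, and $D=\sum a_i^2Q_i$. We first show that, if $q(x,y)>0$,

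$$|\phi_i(x)-\phi_i(y)|\le\min\{1,\ Q_i/q(x,y)\}.\tag{4.2}$$

The first bound is clear. For the second, write $\phi=\phi_i$ and take $\theta$ strictly between $\phi(x)$ and $\phi(y)$. By stationarity,

$$\sum_{z,z'}q(z,z')\Big[(\phi(z')-\theta)^+-(\phi(z)-\theta)^+-1_{\{\phi(z)>\theta\}}(\phi(z')-\phi(z))\Big]
=\sum_{\phi(z)>\theta}\pi(z)A\phi(z).$$

The right side is at most $\|A\phi\|_1/2$, which is at most $Q_i$ by Lemma 1. Each bracket is nonnegative by convexity, and the bracket for $(x,y)$ equals $|\phi(y)-\theta|$. Letting $\theta\to\phi(x)$ proves Eq. (4.2).

Next, place $i$ in class $j$ if $2^j\le Q_i<2^{j+1}$. Let $V_j$ and $D_j$ be the sums of $a_i\phi_i$ and $a_i^2Q_i$ over class $j$. Suppose first that the coefficients in this class are nonnegative, and label them $a_1\ge\dots\ge a_p\ge a_{p+1}=0$. Then

$$V_j=\sum_i(a_i-a_{i+1})K1_{B_1\cup\dots\cup B_i}.$$

Lemma 1 and the subadditivity of $Q$ give

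$$\|V_j\|\le2^{(j+1)/2}\sum_i(a_i-a_{i+1})\sqrt i\le2^{(j+1)/2}\sum_i\frac{a_i}{\sqrt i}\le\sqrt{2(1+\log n)D_j}.$$

Treating the two signs separately, we have $\|V_j\|^2\le4(1+\log n)D_j$ in general.

Finally, fix $(x,y)$ with $q=q(x,y)>0$. Call class $j$ *near* if $|j-\log_2q|\le3\log_2n+1$, and *far* otherwise. If $i$ belongs to a far class, Eq. (4.2) gives

$$q\,(\phi_i(x)-\phi_i(y))^2/Q_i\le\min\{q/Q_i,\ Q_i/q\}\le n^{-3}.$$

By the Cauchy–Schwarz inequality,

$$q\Big(\sum_{j\ \rm far}(V_j(x)-V_j(y))\Big)^2\le n^{-2}D.$$

There are at most $6\log_2n+3$ near classes, so

$$q\Big(\sum_{j\ \rm near}(V_j(x)-V_j(y))\Big)^2\le(6\log_2n+3)\sum_jq\,(V_j(x)-V_j(y))^2.$$

Summing over the fewer than $n^2$ pairs $(x,y)$, we conclude that

$$\Big\|\sum_jV_j\Big\|^2\le D+2(6\log_2n+3)\sum_j\|V_j\|^2\le C(\log n)^2D.\qquad■$$

PROOF OF THEOREM 2: The lower bound is Eq. (3.1). For the upper bounds, label the states so that $u(1)\le\dots\le u(n)$. Up to an additive constant, $u$ is a sum of $n-1$ nonnegative multiples of the indicators of $\{i,\dots,n\}$, $i\ge2$. Lemma 1, Eq. (4.1), and the Cauchy–Schwarz inequality give $\|Ku\|\le\sqrt{n-1}\,\|u\|$. This proves the first bound.

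For the second, we cut $u$ into blocks and replace each block by a harmonic function. Fix $m\ge1$, and choose $1=x_0<x_1<\dots<x_L=n$ with $x_i-x_{i-1}\le m$ and $L\le n/m+1$. Put

$$u_i(x)=u\big((x\vee x_{i-1})\wedge x_i\big)-u(x_{i-1}).$$

Then $u=u(1)+\sum u_i$, and $\sum\|u_i\|^2\le\|u\|^2$ by Eq. (4.1).

Let $h_i$ be $u(x_i)-u(x_{i-1})$ times the equilibrium potential of $\{1,\dots,x_{i-1}\}$ and $\{x_i,\dots,n\}$. Lemma 2 gives $\|h_i\|^2\le\frac12(m+1)\|u_i\|^2$. Hence, by Lemma 1,

$$\Big\|K\sum_ih_i\Big\|\le\sum_i\|h_i\|\le\sqrt{L(m+1)/2}\;\|u\|.\tag{4.3}$$

The remainder $e_i=u_i-h_i$ vanishes outside $J_i=\{x:x_{i-1}<x<x_i\}$, and $\|e_i\|\le2\sqrt m\,\|u_i\|$. Decompose its positive and negative parts into level sets, padding with zero terms, to obtain

$$e_i=\sum_{l=1}^ma_{il}1_{B_{il}},\qquad B_{il}\subset J_i.$$

Each summand is a nondecreasing function of $e_i$. So $\sum_la_{il}^2Q(B_{il})\le\|e_i\|^2$ by Eq. (4.1). For fixed $l$, the sets $B_{il}$ are disjoint. Lemma 3 therefore yields

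$$\Big\|K\sum_ie_i\Big\|\le C\log n\sum_{l=1}^m\Big(\sum_ia_{il}^2Q(B_{il})\Big)^{1/2}\le Cm\log n\,\|u\|.\tag{4.4}$$

Take $m=\lceil n^{1/4}/\sqrt{\log n}\,\rceil$. Since $L(m+1)\le n(1+1/m)(1+m/n)$, Eqs. (4.3) and (4.4) give

$$\|Ku\|\le\Big(\sqrt{n/2}+Cn^{1/4}\sqrt{\log n}\Big)\|u\|.$$

The result follows from $\sqrt\rho\le1+\|Ku\|/\|u\|$. ■

PROOF OF THEOREM 3: *Part* (i). Put $w(t)=u-P_tu$, so that $w'+Aw=Au$ and $w(0)=0$. Taking the inner product with $w$ and integrating,

$$\tfrac12\|w(t)\|_2^2+\int_0^t\|w(s)\|^2ds=\int_0^t\langle Au,w(s)\rangle\,ds\le\kappa\|u\|\Big(t\int_0^t\|w(s)\|^2ds\Big)^{1/2}.$$

Hence $t^{-1}\int_0^t\|w(s)\|^2ds\le\kappa^2\|u\|^2$ for all $t>0$. A distribution with a nonincreasing density is a mixture of uniform distributions on intervals $[0,t]$. By convexity,

$$\|u-Ku\|^2\le\int\|w(s)\|^2G(ds)\le\kappa^2\|u\|^2.$$

Together with Eq. (3.3), this proves (i).

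*Upper bound in* (ii). By the triangle inequality, it suffices to treat $G=\delta_t$ with $t>0$. For complex $y\in\mathcal D$, the sector condition gives

$$\operatorname{Re}\langle Ay,y\rangle=\|y\|^2,\qquad|\operatorname{Im}\langle Ay,y\rangle|\le\kappa\|y\|^2.$$

It also provides $\phi\in\mathcal H$, with $\|\phi\|\le\kappa\|u\|$, such that $\langle Au,y\rangle=\mathcal E(\phi,y)$ for all $y\in\mathcal D$.

Set $\delta=1/(\kappa\log\kappa)$. Let $\Gamma$ be the upward-oriented contour consisting of the rays $\arg z=\pm(\pi/2+\delta)$, $|z|\ge1/t$, joined by the arc of $|z|=1/t$ that crosses the positive axis. For large $\kappa$, we have $\delta<\arctan(1/\kappa)$. The contour representation of an analytic semigroup [8, Chap. IX] then gives

$$u-P_tu=\frac1{2\pi i}\int_\Gamma e^{tz}\,y(z)\,\frac{dz}{z},\qquad y(z)=(z+A)^{-1}Au,\tag{4.5}$$

with convergence in the graph norm.

For $z\in\Gamma$ and $y=y(z)$, we have $z\|y\|_2^2+\langle Ay,y\rangle=\mathcal E(\phi,y)$. Choose $|\vartheta|\le\delta$ with $\operatorname{Re}(e^{-i\vartheta}z)\ge0$. Multiplying by $e^{-i\vartheta}$ and taking real parts, we obtain

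$$a_0\|y\|^2\le\operatorname{Re}\mathcal E(e^{-i\vartheta}\phi,y),\qquad a_0=\cos\delta-\kappa\sin\delta=1-O(1/\log\kappa).$$

Equivalently, $\|y-e^{-i\vartheta}\phi/(2a_0)\|\le\|\phi\|/(2a_0)$. So, uniformly on $\Gamma$,

$$\|y(z)-\phi/2\|\le\big(\tfrac12+O(1/\log\kappa)\big)\|\phi\|.$$

Moreover, $(2\pi i)^{-1}\int_\Gamma e^{tz}dz/z=1$, and

$$\frac1{2\pi}\int_\Gamma|e^{tz}|\frac{|dz|}{|z|}\le e+\frac1\pi\int_1^\infty e^{-x\sin\delta}\frac{dx}x=\frac1\pi\log\frac1\delta+O(1).$$

Subtracting $\phi/2$ from both sides of Eq. (4.5), we conclude that

$$\|u-P_tu\|\le\Big(\frac{\log\kappa}{2\pi}+O(\log\log\kappa)\Big)\kappa\|u\|.$$

*Lower bound in* (ii). After a change of time scale, we may take $t=1$. We construct a suitable matrix $M$ for Eq. (3.2) in three steps.

*Step 1: a bounded polynomial with a large partial sum.* For a large integer $N$, put $m=2N-1$ and

$$p(\zeta)=\sum_{j=1}^{m}p_j\zeta^j=\frac1\pi\sum_{i=1}^{N-1}\Big(\frac1i-\frac1N\Big)(\zeta^{N-i}-\zeta^{N+i}).$$

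The sum $\sum_{i<N}(1-i/N)\sin(i\theta)/i$ is a Fejér mean of the function $(\pi-\theta)/2$ on $(0,2\pi)$, and so is bounded in absolute value by $\pi/2$. Hence $|p|\le1$ on the unit circle. Also, $\sum|p_j|=O(\log N)$. For each integer $l\ge0$, cancellation of paired terms gives

$$\sum_{j\le l}p_j\ge\frac1\pi\sum_{|l-N|<i<N}\Big(\frac1i-\frac1N\Big)\ge\frac1\pi\Big(\log\frac{N}{|l-N|+1}-1\Big).$$

If $Z$ is Poisson with mean $N$, then $E|Z-N|\le\sqrt N$. Jensen's inequality yields

$$\sum_jp_jP(Z\ge j)\ge\frac{\log N}{2\pi}-O(1).\tag{4.6}$$

*Step 2: realization by a matrix.* There are a real $m\times m$ matrix $U$ and vectors $b_1,b_2$ such that

$$p_j=b_2\cdot U^{j-1}b_1\quad(j\ge1),\qquad
\begin{pmatrix}U&b_1\\ b_2^{\mathsf T}&0\end{pmatrix}\text{ is a Euclidean contraction},\tag{4.7}$$

where $p_j=0$ for $j>m$. This is the bounded real lemma; we recall its proof by Willems' available storage [12]. Consider the filter with inputs $\xi_i$ and outputs $o_i=\sum_jp_j\xi_{i-j}$. Its state at time $0$ is $x=(\xi_{-1},\dots,\xi_{-m})$. Let $V(x)$ be the supremum of $\sum_{i\ge0}(o_i^2-\xi_i^2)$ over square-summable future inputs.

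Since $|p|\le1$, Parseval's identity gives $V(x)\le|x|^2$. As a finite partial supremum of a quadratic form, $V$ is a quadratic form. It is positive definite, because $p_m\ne0$ implies that a nonzero state with zero future input produces a nonzero output. If $x^+$ is the state at time $1$, the definition gives $V(x^+)+o_0^2\le V(x)+\xi_0^2$. In coordinates for which $V$ is Euclidean, the map $(x,\xi_0)\mapsto(x^+,o_0)$ is the matrix required in Eq. (4.7).

Now set

$$\omega=1-\frac1{N\log N},\qquad M_0=N(I-\omega U),\qquad d_i=\sqrt{N/2}\;b_i\quad(i=1,2).$$

The symmetric part of $M_0$ is positive definite. By Eq. (4.7),

$$x\cdot M_0x\ge N(|x|^2-|x||Ux|)\ge\tfrac N2(|x|^2-|Ux|^2)\ge(d_2\cdot x)^2.$$

The same argument applies to the transpose. Thus,

$$x\cdot M_0x\ge(d_i\cdot x)^2,\qquad i=1,2.\tag{4.8}$$

The numerical range of $M_0$ lies in the disk with center $N$ and radius $\omega N$. Since $\beta(M_0)$ is the largest ratio of imaginary to real part on this range,

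$$\beta(M_0)\le\omega/\sqrt{1-\omega^2}\le\sqrt{N\log N}.$$

Expanding $e^{-sM_0}=e^{-Ns}e^{Ns\omega U}$ in its power series, we find that

$$\Theta\stackrel{\rm def}{=}d_2\cdot\int_0^1e^{-sM_0}d_1\,ds=\frac12\sum_jp_j\omega^{j-1}P(Z\ge j)\ge\frac{\log N}{4\pi}-O(1).\tag{4.9}$$

The last inequality uses Eq. (4.6), $\sum|p_j|=O(\log N)$, and $1-\omega^{j-1}\le2/\log N$ for $j\le m$.

*Step 3: adjoining a slow coordinate.* Take $N=\lfloor\kappa^2/\log^3\kappa\rfloor$, so that $\beta(M_0)\le2\kappa/\log\kappa$ for large $\kappa$. Put $\gamma=\kappa-1-2\kappa/\log\kappa$ and, for $\eta>0$,

$$M=\begin{pmatrix}\eta^2&-\eta\gamma\,d_1^{\mathsf T}\\ \eta\gamma\,d_1&M_0\end{pmatrix}.$$

For $x=(x_0,x')$, we have $\|x\|^2=\eta^2x_0^2+x'\cdot M_0x'$. By Eq. (4.8) and the Cauchy–Schwarz inequality,

$$|\eta y_0\,d_1\cdot x'-\eta x_0\,d_1\cdot y'|\le\|x\|\,\|y\|.$$

Hence $\beta(M)\le\gamma+\beta(M_0)\le\kappa-1$, and the sector constant is at most $\kappa$.

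Let $u$ be the linear function with coefficient vector $a=(1/\eta,0)$. Then $\|a\|=1$ and $Ma=(\eta,\gamma d_1)$. As $\eta\to0$,

$$a-e^{-M}a=\int_0^1e^{-sM}Ma\,ds\to\Big(0,\ \gamma\int_0^1e^{-sM_0}d_1\,ds\Big).$$

Applying Eq. (4.8) with $i=2$, and then Eq. (4.9), we obtain

$$\liminf_{\eta\to0}\sqrt\rho\ge\gamma\Theta\ge\frac\kappa{2\pi}(\log\kappa-C\log\log\kappa).\qquad■$$

PROOF OF PROPOSITION 1: Fix $\eta>0$ and $0<\epsilon\le1/2$, and add a state $\partial$. While in $S$, the new process evolves as $X$ and jumps to $\partial$ at rate $\eta$. From $\partial$, it jumps at rate $\eta\epsilon/(1-\epsilon)$ to a point drawn from $\pi$. Its stationary distribution is $\pi'=\epsilon\pi+(1-\epsilon)\delta_\partial$. Marking its objects with primes, we have

$$\langle A'w,\tilde w\rangle'=\epsilon\langle Aw,\tilde w\rangle+\epsilon\eta\,\langle w-w(\partial),\tilde w-\tilde w(\partial)\rangle.$$

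The added form is symmetric and nonnegative, so the sector constant does not increase. It also provides a spectral gap, so A1 holds.

Normalize $u$ so that $\int u\,d\pi=0$, put $u(\partial)=0$, and take $f'=A'u$. On $S$, we have $f'=(A+\eta)u$ and $P_t'u=e^{-\eta t}P_tu$. Both functions vanish at $\partial$. With $w_\eta=u-\int e^{-\eta t}P_tu\,G(dt)$,

$$v'(f')=2\epsilon(\|u\|^2+\eta\|u\|_2^2),\qquad v'(k')=2\epsilon(\|w_\eta\|^2+\eta\|w_\eta\|_2^2).$$

The ratio $\rho'$ does not depend on $\epsilon$, and it converges to $\rho$ as $\eta\to0$.

Now fix $\eta$. Start $X_1$ at $\partial$ and $X_2$ from $\pi'$, and run them independently until they meet. Then $T=0$ with probability $1-\epsilon$. From any pair of states, two independent copies are both at $\partial$ one time unit later with probability at least $e^{-2\eta}(1-e^{-\eta})^2$. Hence $\tau\le2ET=O(\epsilon)$ as $\epsilon\to0$.

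Since $\delta_\partial\le2\pi'$, the law of each $X_i(t)$ is at most $2\pi'$. Jensen's inequality gives

$$\sigma_2^2\le ER^2\le2\int E\big[f'(X_1(t))^2+f'(X_2(t))^2\big]\,G(dt)=O(\epsilon).$$

Thus $\tau\sigma_2^2=O(\epsilon^2)$, whereas $v'(f')$ is a positive multiple of $\epsilon$. By Eq. (2.1), the ratio of the full variances tends to $\rho'$ as $\epsilon\to0$, for fixed as well as optimized allocations. ■
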